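\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Mod}{\operatorname{Mod}}
\newcommand{\Com}{\operatorname{Com}}
\newcommand{\Neq}{\mathrm{Neq}}
\newcommand{\Par}{\mathrm{Par}}
\newcommand{\const}{\operatorname{const}}
\newcommand{\plu}{\operatorname{plu}}
\newcommand{\lmin}{\operatorname{lmin}}
\newcommand{\mx}{\operatorname{mx}}

\title{On the Evidence Languages That Admit Definite Belief Revision over Total Preorders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Revision with belief algebras is definite: the current state and the new evidence determine the result, and the names of the atoms play no role. We determine for which kinds of evidence this is possible. We work with finitely many atoms and allow arbitrary epistemic states, provided that each state induces a total preorder on worlds that satisfies the latest evidence. An evidence language is any family of ordinal constraints, which may be applied to any worlds and conjoined. We prove that exactly seven languages are maximal among those admitting a deterministic operator that commutes with renamings of atoms. Any language not contained in one of the seven expresses one of two small obstructions, up to reversal of the order. Among languages built from strict comparisons only two are maximal: belief algebras and their mirror images. The same classification decides when three or more agents can merge their preorders symmetrically without losing a statement that they all accept. Finally, for each fixed finite language on the positive side, we give a revision algorithm that is polynomial in the number of worlds and the size of the evidence.
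\end{abstract}

\section{Introduction}

What an agent learns is not always a plain fact. It may learn that one diagnosis is more plausible than another, that two are on a par, or that at least one of several comparisons holds. The AGM theory of \emph{belief revision}~\cite{agm} and its iterated version, the DP framework~\cite{dp}, take a single formula as input. Later work has admitted total preorders~\cite{bkpp}, belief algebras~\cite{meng15}, and Boolean conditions on the outcome~\cite{hansson}.

\paragraph{Motivation}
Most systems of postulates leave a choice among many operators. Meng, Long, Sioutis and Zhou~\cite{meng25} point out that this is a problem for cooperating agents, whose beliefs must stay aligned. They give postulates that determine a single operator when states and evidence are \emph{belief algebras}. Their result raises the question of how much the choice of representation matters. Could other postulates, or richer epistemic states, make revision definite for more expressive evidence?

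Symmetry allows us to address all systems of postulates at once. If postulates mention no particular atom and have a unique solution, that solution commutes with renamings of the atoms. We therefore ask which evidence languages admit a deterministic operator with this invariance. We keep one standard assumption: the state reached by a revision induces a total preorder on worlds, and this preorder satisfies the evidence.

\paragraph{Contributions}
We answer the question for every language of ordinal constraints that can be applied to arbitrary worlds and conjoined.
\begin{itemize}
\item There are exactly seven maximal definite languages. A language fails to be definite precisely when it can express ``these two worlds are not equally plausible'', or ``exactly two of these three worlds are the most plausible among them'', or the mirror image of the latter (Theorem~\ref{thm:main} and Proposition~\ref{prop:seven}).
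\item For any fixed $n\ge3$, the definite languages are also those for which $n$ agents can merge their preorders symmetrically while keeping all statements on which they agree. Two agents have more options (Theorem~\ref{thm:two}).
\item Belief algebras can be recovered from definiteness. If a definite language can express the simplest disjunctive belief, $\{\omega_1,\omega_2\}\gg\{\omega_3\}$, then it can exceed belief algebras only in its treatment of ties. If it is also built from strict comparisons, every piece of its evidence is a belief algebra (Theorem~\ref{thm:ba}).
\item Each fixed finite definite language has an operator computable in time polynomial in the number of worlds and the size of the evidence (Theorem~\ref{thm:alg}).
\end{itemize}

\paragraph{Organization}
Sections 2 and 3 review earlier work and fix notation. Section 4 introduces the postulates, the obstructions and the relevant operations. Section 5 settles the case of two agents, and Section 6 proves the general results. Section 7 gives the algorithm and discusses the assumptions, and Section 8 concludes.

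\section{Related Work}

Several uniqueness results are known for a fixed form of evidence. Benferhat et al.~\cite{bkpp} obtain one for total preorders, and Meng et al.~\cite{meng25} for belief algebras. Chandler and Booth~\cite{cb} use neutrality and independence to characterize three operators for formulas. Marquis and Schwind~\cite{ms} study invariance of belief change under translations of the language. Descriptor revision~\cite{hansson,shbb} allows very general inputs and leaves the selection of an outcome as a parameter. Here the form of the evidence is the object to be classified.

Revising an ignorant state amounts to selecting one preorder that satisfies the evidence. Rational closure~\cite{lm} does this for conditionals, and the backbone of a belief algebra is its counterpart. Booth and Paris~\cite{bp} extend rational closure to negated conditionals, whereas Booth et al.~\cite{bcmv} prove an impossibility theorem for the richer logic of typicality. Each of these results concerns one particular language.

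Our methods come from constraint satisfaction, where ordinal constraints are called \emph{temporal relations}. Bodirsky and K\'ara~\cite{bk} classify the complexity of their satisfiability problem. We borrow their operation $\mx$, their analysis of first levels, and the use of Ramsey's theorem to make an operation canonical~\cite{bk,bpin}. Our boundary differs from theirs, since both of our obstructions are tractable. The second obstruction is the relation that Bodirsky and Rydval~\cite{br} identify as the barrier to fixed-point logic.

Over finite domains, Butti and Dalmau~\cite{bd} relate solvability by anonymous agents to symmetric operations. Lemma~\ref{lem:sym} adapts one of their arguments. Mottet~\cite{mottet} excludes cyclic operations for certain temporal languages. To our knowledge, the temporal languages with symmetric polymorphisms have not been classified before; Theorem~\ref{thm:two} and Corollary~\ref{cor:sym} do so.

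\section{Preliminaries}

\subsection{Belief as An Ordering}

Let $P$ be a finite set of atoms and $W$ its set of worlds. A \emph{ranking} of a finite set $X$ is a map $r:X\to\Q$, where smaller values mean greater plausibility. It induces a total preorder, whose equivalence classes, in increasing order, are its \emph{levels}. Rankings that induce the same preorder are \emph{equivalent}, and to \emph{rescale} a ranking is to replace it by an equivalent one. We use rankings and total preorders interchangeably.

A ranking is \emph{linear} if its levels are singletons and \emph{flat} if it has one level. It \emph{begins with} $C_1,\dots,C_m$ if these are its first $m$ levels. We say that $s$ \emph{refines} $r$ if $r(x)<r(y)$ implies $s(x)<s(y)$.

\begin{definition}[\cite{meng15}]
A \emph{belief algebra} on $X$ is a relation $\gg$ between disjoint subsets of $X$ such that:
\begin{itemize}
\item[](A1) $U\gg\emptyset$ iff $U\ne\emptyset$.
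\item[](A2) $U\gg V$ excludes $V\gg U$.
\item[](A3) $U'\supseteq U\gg V\supseteq V'$ and $U'\cap V'=\emptyset$ imply $U'\gg V'$.
\item[](A4) $U\gg V$, $U'\gg V'$ and $U\cup V=U'\cup V'$ imply $U\cap U'\gg V\cup V'$.
\end{itemize}
\end{definition}

A ranking $r$ \emph{satisfies} $U\gg V$ if some $u\in U$ has $r(u)<r(v)$ for all $v\in V$. We write $\Mod(G)$ for the set of rankings that satisfy all pairs of $G$.

We need three facts from~\cite{meng15,meng25}. The pairs satisfied by a ranking form a belief algebra, which is called \emph{complete}. An intersection of belief algebras is a belief algebra. Finally, each belief algebra $G$ contains a chain $U_1\gg\dots\gg U_m$, its \emph{backbone}, whose members are the levels of a ranking in $\Mod(G)$. The complete belief algebra of that ranking is $\Com(G)$.

\subsection{Evidence as A Set of Constraints}

\begin{definition}
A \emph{constraint} is a nonempty set $R\subseteq\Q^k$ of rankings of $\{1,\dots,k\}$ that is closed under rescaling. A \emph{language} $\Gamma$ is a set of constraints. A \emph{statement} has the form $R(\omega_1,\dots,\omega_k)$, with $R\in\Gamma$ and with worlds that need not be distinct. A ranking $r$ of $W$ satisfies it if $(r(\omega_1),\dots,r(\omega_k))\in R$. \emph{Evidence} is a set $E$ of statements whose set $\Mod(E)$ of common models is nonempty.
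\end{definition}

Thus a constraint can be any satisfiable property of total preorders on $k$ worlds. The \emph{mirror image} of $R$ is $-R=\{-r\mid r\in R\}$, and $-\Gamma$ is defined accordingly.

A language is \emph{strict} if its constraints are closed under refinement. Equivalently, they are built from comparisons $x<y$ by conjunction and disjunction. An example is $\Gamma_{BA}$, which consists of the sets $\Mod(G)$ for all belief algebras $G$ on the sets $\{1,\dots,k\}$.

We say that $\Gamma$ \emph{expresses} a relation on $\Q$ if the relation is definable from $\Gamma$ and equality by conjunction and existential quantification. The quantified variables will play the role of auxiliary worlds.

An operation $h:\Q^n\to\Q$ acts on rankings pointwise. It is a \emph{polymorphism} of $\Gamma$, and $\Gamma$ is \emph{closed under} $h$, if $h(r_1,\dots,r_n)\in R$ whenever $R\in\Gamma$ and $r_1,\dots,r_n\in R$. Projections and strictly increasing unary maps are polymorphisms, and so are compositions of polymorphisms. Polymorphisms preserve all expressible relations. The converse also holds.

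\begin{lemma}[\cite{bn,bk}]\label{lem:galois}
A constraint $R$ that is preserved by all polymorphisms of $\Gamma$ is expressed by $\Gamma$. Hence, if $\Gamma$ does not express $R$ and $t_1,\dots,t_n$ represent all the total preorders in $R$, then $h(t_1,\dots,t_n)\notin R$ for some polymorphism $h$.
\end{lemma}

The second sentence follows from the first by writing each member of $R$ as the image of some $t_i$ under an increasing map, and composing these maps with a polymorphism that violates $R$.

\section{A Closer Look at Definiteness}

A \emph{revision system} for $\Gamma$ specifies four things for every finite $P$: a set of epistemic states, an initial state $\Psi_0$, a total preorder $\preceq_\Psi$ on $W$ for each state $\Psi$, and a state $\Psi\bullet E$ for each state $\Psi$ and evidence $E$. States may be ranking functions, belief algebras, entire histories, or anything else. A permutation $\pi$ of $P$, called a \emph{renaming}, acts on worlds, preorders and evidence.

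\begin{definition}
A revision system is \emph{definite} if it satisfies the following postulates, and a language is \emph{definite} if it has such a system.
\begin{itemize}
\item[](D1) $\preceq_{\Psi\bullet E}$ satisfies $E$.
\item[](D2) If $\Psi=\Psi_0\bullet E_1\bullet\dots\bullet E_m$ and $\Psi'=\Psi_0\bullet\pi E_1\bullet\dots\bullet\pi E_m$ for a renaming $\pi$, then ${\preceq_{\Psi'}}=\pi(\preceq_\Psi)$.
\end{itemize}
\end{definition}

\begin{remark}
Suppose that renamings act on states, fix $\Psi_0$, and commute with $\Psi\mapsto{\preceq_\Psi}$. If $\bullet$ satisfies postulates that mention no particular atom, so does $(\Psi,E)\mapsto\pi^{-1}(\pi\Psi\bullet\pi E)$. If the postulates have a unique solution, the two operators coincide, which gives (D2).

In particular, the operator of~\cite{meng25} is a definite system for $\Gamma_{BA}$. Its initial state is the smallest belief algebra, and the preorder of a state $G$ is that of $\Com(G)$. It satisfies (D1) because $G_2\subseteq G_1\bullet G_2\subseteq\Com(G_1\bullet G_2)$.
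\end{remark}

Definiteness keeps aligned agents aligned. A related task is to align agents who disagree. A \emph{merging rule} for $n$ agents maps, for every $P$, each $n$-tuple of total preorders on $W$ to a total preorder, subject to:
\begin{itemize}
\item[](M1) The result does not depend on the order of the agents.
\item[](M2) The rule commutes with renamings.
\item[](M3) The result satisfies each statement of $\Gamma$ that all $n$ inputs satisfy.
\end{itemize}

\begin{proposition}\label{prop:merge}
A definite language has a merging rule for every number of agents.
\end{proposition}
\begin{proof}
Let $E$ be the set of statements satisfied by all inputs, and return $\preceq_{\Psi_0\bullet E}$. Then (M1) is immediate, (M2) follows from (D2), and (M3) follows from (D1).
\end{proof}

A function is \emph{symmetric} if its value does not depend on the order of its arguments.

\begin{lemma}\label{lem:sym}
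Suppose $\Gamma$ has a merging rule for $n$ agents. For every finite $S\subseteq\Q$ there is a symmetric $h:S^n\to\Q$ such that $h(r_1,\dots,r_n)\in R$ whenever $R\in\Gamma$ and $r_1,\dots,r_n\in R$ take values in $S$.
\end{lemma}
\begin{proof}
Take an atom $p_a$ for each $a\in S^n$, and let $\omega_a$ be the world in which only $p_a$ is true. Agent $i$ ranks the worlds $\omega_a$ by $a_i$ and puts all other worlds in a last level.

A permutation of the $n$ coordinates induces a renaming that permutes these preorders. By (M1) and (M2), it fixes the merged preorder, and therefore maps each of its levels to itself. So the level number $h(a)$ of $\omega_a$ in the merged preorder is symmetric in $a$.

Given $r_1,\dots,r_n\in R\cap S^k$, put $c_j=(r_1(j),\dots,r_n(j))$. Every agent satisfies $R(\omega_{c_1},\dots,\omega_{c_k})$, so (M3) gives $h(r_1,\dots,r_n)\in R$.
\end{proof}

The two obstructions are
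\[
\Neq=\{(x,y)\mid x\ne y\},\qquad
\Par=\{(x,y,z)\mid x=y<z\ \text{ or }\ y=z<x\ \text{ or }\ z=x<y\}.
\]

\begin{lemma}\label{lem:obs}
Suppose the conclusion of Lemma~\ref{lem:sym} holds. If $n\ge2$, then $\Gamma$ does not express $\Neq$. If $n\ge3$, it expresses neither $\Par$ nor $-\Par$.
\end{lemma}
\begin{proof}
For $\Neq$, take the $n$ rows $(1,2),(2,3),\dots,(n,1)$. For $\Par$, take the $n$ rows
\[
(0,n-2,0),\qquad(0,0,n-2),\qquad(j+1,j,j)\quad\text{for }0\le j\le n-3.
\]
Each of the three columns contains $0,0,1,\dots,n-2$ in some order. For $-\Par$, negate these rows.

In each case the rows belong to the relation and the columns are permutations of one another. A symmetric $h$ therefore maps the rows to a constant tuple, which is outside the relation. If the relation were expressible, we could choose $S$ to contain the entries of the rows and witnesses for all quantified variables. Applying $h$ also to the witnesses would put the constant tuple in the relation.
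\end{proof}

\begin{example}
The constraint $\min(x,y)<z$ belongs to $\Gamma_{BA}$, and its mirror image is $z<\max(x,y)$. Each is definite on its own. Together they are not, because $x\ne y$ holds iff some $z$ satisfies both.
\end{example}

We now introduce the operations on the positive side. Each is specified by a key, and keys are compared lexicographically. Every countable linear order embeds in $\Q$, so a key defines an operation $\Q^2\to\Q$. The choice of embedding does not affect closure. We write $[\varphi]$ for $1$ if $\varphi$ holds and $0$ otherwise.

\begin{center}
\begin{tabular}{lll}
\toprule
Operation & Key of $(x,y)$ & Effect on two rankings\\
\midrule
$\const$ & $0$ & all worlds are tied\\
$\min$ & $\min(x,y)$ & each world gets its better rank\\
$\plu$ & $(\min(x,y),[x\ne y])$ & ties favor worlds that get this rank twice\\
$\lmin$ & $(\min(x,y),\max(x,y))$ & ties are broken by the worse rank\\
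$\mx$ & $(\min(x,y),[x=y])$ & ties favor worlds that get this rank once\\
\bottomrule
\end{tabular}
\end{center}

The \emph{mirror image} of $f$ is $f^*(x,y)=-f(-x,-y)$. A language $\Gamma$ is closed under $f^*$ iff $-\Gamma$ is closed under $f$. We call $\min$, $\plu$ (plurality) and $\lmin$ (leximin) the \emph{lower operations}. Each lower operation $f$ is commutative and satisfies
\begin{equation}\label{eq:dom}
\min(a,b)<\min(c,d)\quad\Longrightarrow\quad f(a,b)<f(c,d).
\end{equation}

In the next two lemmas, $M$ is a nonempty set of rankings of a finite set, closed under rescaling and under a lower operation $f$.

\begin{lemma}\label{lem:swap}
Suppose one member of $M$ begins with $C_1,\dots,C_m$, and another begins with the same list with $C_j$ and $C_{j+1}$ exchanged. Then some member begins with the list in which these two levels are united.
\end{lemma}
\begin{proof}
Number the levels of both rankings $1,2,\dots$ and apply $f$. The elements of $C_j\cup C_{j+1}$ get the value $f(j,j+1)$, and those of any other $C_i$ get $f(i,i)$. All remaining elements have both ranks above $m$. Now use \eqref{eq:dom}.
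\end{proof}

\begin{lemma}\label{lem:union}
Let $\mathcal F$ be the family of first levels of members of $M$.
\begin{enumerate}
\item[(1)] If $f=\min$, then $\mathcal F$ is closed under unions. Otherwise it is closed under nonempty intersections.
\item[(2)] If $A_1,\dots,A_m$ are distinct inclusion-minimal members of $\mathcal F$, with $m\ge1$, their union is in $\mathcal F$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r,s\in M$ have first levels $A,B$, both at value $0$. The first level of $\min(r,s)$ is $A\cup B$. If $A\cap B\ne\emptyset$, it is the first level of both $\plu(r,s)$ and $\lmin(r,s)$. This proves (1), and also (2) for $\min$.

For the other operations, (1) shows that the $A_i$ are pairwise disjoint. If $A\cap B=\emptyset$, the first level of $\plu(r,s)$ is $A\cup B$. So (2) follows for $\plu$ by induction.

Let $f=\lmin$. Take $r\in M$ with first level $A_i$, and any $s\in M$. Rescale them so that $r$ is $0$ on $A_i$ and above $1$ elsewhere, and $s$ takes values in $(0,1)$. Then $\lmin(r,s)$ lists $A_i$ in the order of $s$, and then the other elements in the order of $s$ with ties broken by $r$. By minimality of $A_i$, the ranking $s$ is constant on $A_i$. Thus every member of $M$ is constant on each of $A_1,\dots,A_m$.

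Consequently, if $s$ begins with a list of sets $A_j$ with $j\ne i$, then $\lmin(r,s)$ begins with $A_i$ followed by that list. By induction, every ordering of $A_1,\dots,A_m$ begins some member of $M$. By Lemma~\ref{lem:swap}, a family keeps this property when two of its sets are replaced by their union. Repeating this step proves (2).
\end{proof}

\section{Special Case: Aligning Two Agents}

For two agents there is only one obstruction. We prepare the proof with two short lemmas.

\begin{lemma}\label{lem:less}
If $\Gamma$ does not express $\Neq$ and is not closed under $\const$, then it expresses $<$.
\end{lemma}
\begin{proof}
Some $R\in\Gamma$ contains no constant tuple. Choose $t\in R$ with the least number $m\ge2$ of distinct values, and rescale these values to $1,\dots,m$. The formula $\exists x_3\dots\exists x_m\,R(x_{t(1)},\dots,x_{t(k)})$ holds when $x_1<x_2$. By minimality of $m$, it fails when $x_1=x_2$. So it defines either $<$ or $\Neq$.
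\end{proof}

Let $\rho(a_1,\dots,a_n)=(a_2,\dots,a_n,a_1)$. For an $n$-ary operation $g$, put
$g\langle a\rangle=(g(a),g(\rho a),\dots,g(\rho^{n-1}a))$.
This tuple is also the result of applying $g$ pointwise to $a,\rho a,\dots,\rho^{n-1}a$. We say that $g$ \emph{balances} $a$ if $g\langle a\rangle$ is constant. Since $g\langle\rho a\rangle=\rho(g\langle a\rangle)$, we have:
\begin{equation}\label{eq:bal}
\text{if $h$ balances $g\langle a\rangle$, then $x\mapsto h(g\langle x\rangle)$ balances $a$.}
\end{equation}
The next argument is standard for finite algebras~\cite{bkmmn}.

\begin{lemma}\label{lem:bal}
If each $a\in\Q^n$ is balanced by some polymorphism of $\Gamma$, then any finitely many tuples are balanced by a single polymorphism.
\end{lemma}
\begin{proof}
Suppose $g$ balances the tuples treated so far, and let $a$ be the next one. Choose a polymorphism $h$ that balances $g\langle a\rangle$. Every operation balances constant tuples, so by \eqref{eq:bal} the polymorphism $h(g\langle x\rangle)$ balances $a$ and all earlier tuples.
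\end{proof}

\begin{theorem}\label{thm:two}
For a language $\Gamma$, the following are equivalent.
\begin{enumerate}
\item[(1)] $\Gamma$ has a merging rule for two agents.
\item[(2)] $\Gamma$ does not express $\Neq$.
\item[(3)] $\Gamma$ is closed under $\const$, or under one of $\min,\plu,\lmin,\mx$, or under the mirror image of one of these four.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:sym} and~\ref{lem:obs} show that (1) implies (2). Given (3), we obtain a merging rule by numbering the levels of both inputs $1,2,\dots$ and applying the commutative operation. It remains to derive (3) from (2). We may assume that $\Gamma$ is not closed under $\const$. By Lemma~\ref{lem:less}, all its polymorphisms preserve $<$.

\emph{Step 1: a canonical operation.}
For $a\ne b$, the tuples $(a,b)$ and $(b,a)$ represent the two preorders in $\Neq$. By Lemma~\ref{lem:galois}, some polymorphism balances $(a,b)$. By Lemma~\ref{lem:bal}, for each $N$ there is a polymorphism $f_N$ that is commutative on $\{1,\dots,N\}$.

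Color each subset $\{a_1<a_2<a_3<a_4\}$ of $\{1,\dots,N\}$ by the total preorder that $(i,j)\mapsto f_N(a_i,a_j)$ induces on $\{1,2,3,4\}^2$. There are finitely many colors. By Ramsey's theorem, one color has homogeneous sets $H$ of unbounded size as $N$ grows. Let $H'$ be $H$ without its three largest elements, which we use to pad smaller sets to size four. For $a,b,c,d\in H'$, the comparison of $f_N(a,b)$ with $f_N(c,d)$ is then determined by the color and the order type of $(a,b,c,d)$.

Use the same rule to compare pairs in $\Q^2$. Any finitely many rationals have an order-preserving copy in some $H'$. Hence the rule defines a total preorder on $\Q^2$, and a map $F:\Q^2\to\Q$ that induces it is a commutative polymorphism. By construction, $F$ is \emph{canonical}: the comparison of $F(a,b)$ with $F(c,d)$ depends only on the order type of $(a,b,c,d)$.

\emph{Step 2: one end dominates.}
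If $F(0,3)=F(1,2)$, canonicity gives $F(1,2)=F(0,5)=F(3,4)$, although $F$ preserves $<$. So these values differ. Replacing $\Gamma,F$ by $-\Gamma,F^*$ if necessary, we may assume $F(0,3)<F(1,2)$.

We claim that $F$ satisfies \eqref{eq:dom}. Let $a\le b$, $c\le d$ and $a<c$. If $b<d$, the claim follows because $F$ preserves $<$. Otherwise choose $u,v$ with $a<u<v<c\le d\le b$. Then $F(a,b)<F(u,v)$ by canonicity, and $F(u,v)<F(c,d)$ because $F$ preserves $<$.

\emph{Step 3: ties.} There are two cases.
\begin{itemize}
\item[](Case 1) $F(0,1)=F(0,2)$. Then for $a<b$ the value $F(a,b)$ depends only on $a$. According as $F(0,0)$ is equal to, less than or greater than $F(0,1)$, the operation $F$ is $\min$, $\plu$ or $\mx$.

\item[](Case 2) $F(0,1)\ne F(0,2)$. Take strictly increasing maps $\alpha$ and $\beta$ from $\Q$ into the negative and the positive rationals, respectively. The polymorphism $g(x,y)=F(\alpha x,\beta y)$ orders pairs first by $x$, and then either by $y$ or by $-y$. In the first case let $\ell=g$, and in the second let $\ell(x,y)=g(x,g(x,y))$. Either way, $\ell$ is a polymorphism with key $(x,y)$.

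The polymorphism $F(\ell(x,y),\ell(y,x))$ is commutative, and the smaller of the two arguments of $F$ is $\ell(\min(x,y),\max(x,y))$. By \eqref{eq:dom}, this polymorphism is $\lmin$.\qedhere
\end{itemize}
\end{proof}

\begin{example}
The constraint $\Par$ is closed under $\mx$. Indeed, take two of its members. If their least values differ, or their first levels coincide, the result has the first level of one of them. Otherwise its first level is the symmetric difference of theirs, which again has two elements. So two agents can merge while preserving statements in $\{\Par\}$, but by Lemmas~\ref{lem:sym} and~\ref{lem:obs} no larger number of agents can.
\end{example}

\section{Definite Revision in General}

We first remove $\mx$ from the list. The following fact is known~\cite{br,bgr}, and we include a short proof.

\begin{lemma}\label{lem:mx}
If $\Gamma$ is closed under $\mx$ and expresses $<$ but not $\Par$, then it is closed under $\min$.
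\end{lemma}
\begin{proof}
We show that every triple $a$ is balanced by some polymorphism. This is trivial if $a$ is constant.

Suppose the least entry $c$ of $a$ occurs once. Let $\gamma$ be the translation that sends $\mx(c,c+1)$ to $c$, and consider $\mx(\gamma(\mx(x,y)),z)$. On each rotation of $a$, one argument of the outer $\mx$ equals $c$ and the other is larger. So this polymorphism balances $a$.

In the remaining case $a\in\Par$, and its rotations represent the three preorders in $\Par$. Lemma~\ref{lem:galois} gives a polymorphism $g$ with $g\langle a\rangle\notin\Par$. The previous cases apply to $g\langle a\rangle$, and \eqref{eq:bal} balances $a$.

Now let $r,s\in R\in\Gamma$. After multiplying both by a common denominator, we may assume that they are integer-valued. Put $m=\min(r,s)$ and define, pointwise,
\[
q_1=2m+[r<s],\qquad q_2=2m+[s<r],\qquad q_3=2m+[r=s].
\]
Then $q_3$ is equivalent to $\mx(r,s)$. The minimum of $2r$ and $q_3$ is $2m$, and they are equal exactly where $r<s$. So $q_1$ is equivalent to $\mx(2r,q_3)$, and likewise $q_2$ is equivalent to $\mx(2s,q_3)$. Hence $q_1,q_2,q_3\in R$.

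At each coordinate, $(q_1,q_2,q_3)$ is a rotation of $(2m+1,2m,2m)$. By Lemma~\ref{lem:bal}, one polymorphism $h$ balances all these triples. Then $h(q_1,q_2,q_3)$ depends only on $m$, and it increases strictly with $m$ because $h$ preserves $<$. Thus $m\in R$.
\end{proof}

Next we construct an operator for the lower operations. Like the backbone, its result is built one level at a time.

\begin{definition}\label{def:op}
Let $\preceq$ be a total preorder on $W$, and let $E$ be evidence in a language closed under a lower operation. The levels of ${\preceq}\circ E$ are defined as follows. Suppose $C_1,\dots,C_i$ have been chosen and the set $X$ of remaining worlds is nonempty.

Call $A\subseteq X$ a \emph{candidate} if some model of $E$ begins with $C_1,\dots,C_i,A$. Let $Y$ be the smallest set of the form $\{x\in X\mid x\preceq y\}$, with $y\in X$, that includes a candidate. If the union of the candidates included in $Y$ is a candidate, let it be $C_{i+1}$. Otherwise let $C_{i+1}$ be the union of the inclusion-minimal candidates included in $Y$.
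\end{definition}

\begin{proposition}\label{prop:op}
The preorder ${\preceq}\circ E$ is well defined and satisfies $E$. It equals $\preceq$ if $\preceq$ satisfies $E$. It depends only on $\preceq$ and $\Mod(E)$, and $\circ$ commutes with all permutations of $W$.
\end{proposition}
\begin{proof}
Assume inductively that some model begins with $C_1,\dots,C_i$. Let $M$ consist of the restrictions of all such models to $X$. Two rankings equivalent to members of $M$ extend to such models by giving $C_1,\dots,C_i$ the same sufficiently small values in both. By \eqref{eq:dom}, applying the lower operation to the extensions gives a model that again begins with $C_1,\dots,C_i$. So $M$ is closed under rescaling and under that operation. The candidates are the first levels of $M$, and Lemma~\ref{lem:union} shows that $C_{i+1}$ is a candidate. This completes the induction.

If $\preceq$ is a model, then at each step its next level is a candidate. That level equals $Y$ and is chosen. The last assertion holds because the construction refers only to $\preceq$ and $\Mod(E)$.
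\end{proof}

We extend $\circ$ to the other languages that we need. For the mirror image of a lower operation, reverse the preorder and the evidence, apply Definition~\ref{def:op}, and reverse the result. For $\const$, keep $\preceq$ if it satisfies $E$, and otherwise return the flat preorder. Proposition~\ref{prop:op} holds in these cases too. We can now state the main result.

\begin{theorem}\label{thm:main}
For every language $\Gamma$ and every $n\ge3$, the following are equivalent.
\begin{enumerate}
\item[(1)] $\Gamma$ is definite.
\item[(2)] $\Gamma$ has a merging rule for $n$ agents.
\item[(3)] $\Gamma$ expresses none of $\Neq$, $\Par$ and $-\Par$.
\item[(4)] $\Gamma$ is closed under one of the seven operations
\[
\const,\quad\min,\quad\plu,\quad\lmin,\quad{\min}^*,\quad\plu^*,\quad\lmin^*.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:merge} shows that (1) implies (2), and Lemmas~\ref{lem:sym} and~\ref{lem:obs} show that (2) implies (3).

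Assume (3), and suppose $\Gamma$ is not closed under $\const$. By Lemma~\ref{lem:less}, both $\Gamma$ and $-\Gamma$ express $<$. By Theorem~\ref{thm:two}, one of them is closed under a lower operation or under $\mx$. Neither expresses $\Par$, so Lemma~\ref{lem:mx} replaces $\mx$ by $\min$. This gives (4).

Assume (4). Take total preorders as states, the flat preorder as $\Psi_0$, and $\circ$ as the operator. Proposition~\ref{prop:op} gives (D1) and (D2).
\end{proof}

So richer epistemic states do not enlarge the class of definite languages. Whenever any definite system exists, there is one whose states are total preorders and which changes nothing when the evidence is already satisfied. For finite $\Gamma$, condition (4) is decidable, since a constraint of arity $k$ need only be tested on rankings with values in $\{1,\dots,2k\}$.

\begin{corollary}\label{cor:sym}
A language has a symmetric polymorphism of some arity $n\ge3$ iff it has symmetric polymorphisms of all arities, iff it is closed under one of the seven operations.
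\end{corollary}
\begin{proof}
A symmetric polymorphism of arity $n\ge3$ gives condition (3) by Lemma~\ref{lem:obs}. Conversely, let $\Gamma$ be definite and let $n$ be arbitrary. Apply Proposition~\ref{prop:merge} and Lemma~\ref{lem:sym} to an increasing sequence of finite sets $S$ with union $\Q$. Each $S^n$ carries finitely many total preorders, and the conclusion of that lemma survives restriction. K\"onig's lemma gives a total preorder on $\Q^n$, and any map $\Q^n\to\Q$ that induces it is a symmetric polymorphism.
\end{proof}

Let $\Gamma_f$ be the language of all constraints closed under $f$.

\begin{proposition}\label{prop:seven}
The seven languages $\Gamma_f$ given by Theorem~\ref{thm:main} are pairwise incomparable. Hence they are exactly the maximal definite languages.
\end{proposition}
\begin{proof}
All operations except $\const$ preserve $<$. The ternary constraint ``all equal or all distinct'' is closed under $\const$, while the other six violate it on $(0,1,2)$ and $(1,0,2)$.

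By \eqref{eq:dom}, the lower operations preserve $\min(x,y)<z$. Their mirror images violate it on $(0,2,1)$ and $(2,0,1)$. Up to reversal, it remains to separate the lower operations from one another.
\begin{center}
\begin{tabular}{llll}
\toprule
Constraint & Closed under & Violated by & On\\
\midrule
$x\ge y\vee x\ge z$ & $\min$ & $\plu,\lmin$ & $(0,0,1),(0,1,0)$\\
$x>y\vee x\ge z$ & $\plu$ & $\lmin$ & $(0,1,0),(2,1,3)$\\
$x\le y\wedge x\le z\wedge(x<y\vee x<z)$ & $\plu$ & $\min$ & $(0,0,1),(0,1,0)$\\
$x\le y\wedge u\le v\wedge(x<y\vee u<v)$ & $\lmin$ & $\min,\plu$ & $(0,0,1,2),(1,2,0,0)$\\
\bottomrule
\end{tabular}
\end{center}
The violations are direct computations. For the closure claims, note that all three operations preserve $\le$. Call an input \emph{leading} if it gives $x$ the smaller of its two values; both inputs may be leading.

In the first row, the disjunct that holds in a leading input holds in the result. In the second row, either some leading input has $y<x$, which persists, or all leading inputs have $z\le x$, which then persists. In the third row, a comparison $x<y$ in a leading input persists under $\plu$ because the other input has $x\le y$; the same holds for $z$. In the fourth row, $\lmin$ increases strictly when one argument increases and the other does not decrease.
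\end{proof}

It remains to explain the place of belief algebras in this classification.

\begin{theorem}\label{thm:ba}
Let $\Gamma$ be a language.
\begin{enumerate}
\item[(1)] Suppose $\Gamma$ expresses $\min(x,y)<z$. Then it is definite iff it is closed under a lower operation. In that case, all evidence that has a linear model has the same linear models as some belief algebra.
\item[(2)] Suppose $\Gamma$ is strict. Then it is definite iff $\Gamma\subseteq\Gamma_{BA}$ or $\Gamma\subseteq-\Gamma_{BA}$. If it is definite and expresses $\min(x,y)<z$, then for all evidence $E$ there is a belief algebra $G$ with $\Mod(E)=\Mod(G)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Of the seven operations, only the lower ones preserve $\min(x,y)<z$. This gives the equivalence in (1).

Let $M$ be a set of rankings of a finite set that is closed under rescaling and under a lower operation $f$, and that has a linear member. Let $G$ be the intersection of the complete belief algebras of its linear members. Then $G$ is a belief algebra, and those members are models of $G$. For the converse we use a shuffling argument familiar from choice theory~\cite{dk}.

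Let $w_1,\dots,w_N$ be a linear model of $G$, listed in increasing order. Suppose a linear $r\in M$ begins with $w_1,\dots,w_{i-1}$. The pair $(\{w_{i+1},\dots,w_N\},\{w_i\})$ is not in $G$, so some linear $s\in M$ puts $w_i$ before $w_{i+1},\dots,w_N$. Rescale $r$ to be negative on $w_1,\dots,w_{i-1}$ and above $1$ elsewhere, and rescale $s$ into $(0,1)$. By \eqref{eq:dom}, $f(r,s)$ is linear and begins with $w_1,\dots,w_i$. By induction, the given order is in $M$. So $M$ and $\Mod(G)$ have the same linear members, and taking $M=\Mod(E)$ proves (1).

Suppose in addition that $M$ is closed under refinement. We show that $M=\Mod(G)$. A ranking satisfies $U\gg V$ iff all its linear refinements do, so $M\subseteq\Mod(G)$. Conversely, let $r\in\Mod(G)$. All linear refinements of $r$ are in $M$. Given a nonlinear refinement, split one of its levels into two nonempty parts. Both orders of the parts give refinements with more levels. By downward induction on the number of levels and Lemma~\ref{lem:swap}, every refinement of $r$ is in $M$, including $r$ itself.

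Now let $\Gamma$ be strict and definite. If it is closed under $\const$, each of its constraints contains all rankings, and so is the model set of the smallest belief algebra. Otherwise the preceding paragraph applies to all constraints of $\Gamma$ or to all those of $-\Gamma$. If $\Gamma$ expresses $\min(x,y)<z$, it applies to every $\Mod(E)$ as well.

Finally, $\Gamma_{BA}$ is closed under $\min$. Indeed, suppose $U\gg V$ holds in $r$ and $s$, with $V\ne\emptyset$. Whichever of the two attains the least value on $V$ has a smaller value on $U$. So $\Gamma_{BA}$ and $-\Gamma_{BA}$ are definite.
\end{proof}

\begin{remark}
Axioms (A1)--(A4) were not used to define definiteness, yet they describe exactly the strict evidence that a definite agent can accept alongside disjunctive beliefs. Adding any further strict constraint to $\Gamma_{BA}$ makes (D1) and (D2) incompatible.
\end{remark}

\section{An Algorithm and Discussion}

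\subsection{Algorithm}

Definition~\ref{def:op} refers to exponentially many possible candidates, but they need not be listed. We use one result of Bodirsky and K\'ara~\cite{bk}. For a finite language closed under $\min$, $\mathrm{mi}$ or $\mathrm{ll}$, satisfiability of a finite set of statements is decidable in polynomial time. Here $\mathrm{mi}$ has key $(\min(x,y),e)$, where $e=0,1,2$ according as $x=y$, $x>y$ or $x<y$. The key of $\mathrm{ll}$ is $(0,x,y)$ for $x\le0$ and $(1,y,x)$ for $x>0$.

\begin{theorem}\label{thm:alg}
For each fixed finite definite language $\Gamma$, the preorder ${\preceq}\circ E$ is computable in time polynomial in $|W|$ and the number of statements in $E$.
\end{theorem}
\begin{proof}
The case of $\const$ is immediate. After reversal, we may assume that $\Gamma$ is closed under a lower operation. So is $\Gamma\cup\{<,\le\}$.

Closure under $\plu$ implies closure under $\mathrm{mi}$. Indeed, for integer-valued $r,s$, the ranking $q=3\min(r,s)+2[r\ne s]$ is equivalent to $\plu(r,s)$, and $\plu(q,3s+1)$ is equivalent to $\mathrm{mi}(r,s)$. Closure under $\lmin$ implies closure under $\mathrm{ll}$, which can be written as $\lmin(x+[x>0],\beta y)$ with $\beta$ strictly increasing into $(0,1)$. So satisfiability over $\Gamma\cup\{<,\le\}$ is decidable in polynomial time.

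Suppose $C_1,\dots,C_i$ are known. For $x\in X$ and $Z\subseteq X$, let $T(x,Z)$ consist of $E$, the comparisons saying that the ranking begins with $C_1,\dots,C_i$, the comparisons $x\le y$ for $y\in X$, and the comparisons $x<y$ for $y\in X\setminus Z$. It is satisfiable iff some candidate $A$ has $x\in A\subseteq Z$. The next level is found as follows.
\begin{itemize}
\item (Step 1) Test the initial segments of $X$ under $\preceq$ in turn. The first segment for which some $T(x,\cdot)$ is satisfiable is $Y$.
\item (Step 2) Compute $U=\{x\in Y\mid T(x,Y)\text{ is satisfiable}\}$, the union of the candidates in $Y$. If $\bigcup_{x\in U}T(x,U)$ is satisfiable, then $U$ is a candidate, and we return it.
\item (Step 3) Otherwise, by Lemma~\ref{lem:union}(1), the candidates are closed under nonempty intersections. For $x\in U$, the least candidate containing $x$ is then
$A_x=\{y\in X\mid T(x,X\setminus\{y\})\text{ is unsatisfiable}\}$.
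Return the union of the inclusion-minimal sets $A_x$.
\end{itemize}
There are at most $|W|$ levels, and each needs $O(|W|^2)$ tests.
\end{proof}

\begin{example}
Let $W=\{\omega_1,\dots,\omega_4\}$. Suppose the evidence says that $\omega_1$ is at least as plausible as $\omega_2$, that $\omega_3$ is at least as plausible as $\omega_4$, and that one of these comparisons is strict. This lies in $\Gamma_{\lmin}$ and is not a belief algebra.

From the flat state, the union of all candidates is $W$, which is not a candidate. The minimal candidates are $\{\omega_1\}$ and $\{\omega_3\}$, and the result is $\omega_1\sim\omega_3\prec\omega_2\sim\omega_4$. From the state $\omega_2\prec\omega_1\prec\omega_4\prec\omega_3$, the first step selects $Y=\{\omega_1,\omega_2\}$, which is a candidate. The other comparison must then be strict, and the result is $\omega_1\sim\omega_2\prec\omega_3\prec\omega_4$.
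\end{example}

\begin{remark}
Definition~\ref{def:op} extends three familiar constructions.
\begin{itemize}
\item If the evidence is a complete belief algebra, the candidates are the nonempty subsets of its best remaining level. The result is the lexicographic revision of~\cite{bkpp,meng25}.
\item If it says that the worlds of a consistent formula are preferred, under $\gg$, to the other worlds, only the first level is constrained. The result is natural revision~\cite{boutilier}.
\item If it is any belief algebra and $\preceq$ is flat, the result is the backbone. At each step the next member of the backbone is a candidate, and the backbone chain forces every candidate to lie inside it.
\end{itemize}
\end{remark}

\subsection{Discussion}

Private randomness does not keep agents aligned outside the definite languages.

\begin{proposition}
If $\Gamma$ is not definite, then for every $m$ there is evidence with $O(m)$ statements and atoms with the following property. For any randomized revision of $\Psi_0$ that always satisfies (D1) and satisfies (D2) in distribution, two independent runs give the same preorder with probability at most $2^{-m}$.
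\end{proposition}
\begin{proof}
Some finite $\Gamma'\subseteq\Gamma$ expresses an obstruction. Take $n=3$ and the corresponding set $S$ from the proof of Lemma~\ref{lem:obs}. Let $E$ consist of the statements of $\Gamma'$ about the worlds $\omega_a$ that hold for all three agents in the proof of Lemma~\ref{lem:sym}. Then $E$ is invariant under permutations of the coordinates. By those two proofs, no model of $E$ orders the $\omega_a$ invariantly.

Take $m$ copies of $E$ on disjoint sets of atoms, again using the worlds with exactly one true atom. The copies can be renamed independently, so every model has at least $2^m$ images under renamings that fix the evidence. These images are equally likely outcomes. Thus each outcome has probability at most $2^{-m}$, and so does agreement of two independent runs.
\end{proof}

The classification has three limits. First, it requires a total preorder, as AGM revision by formulas does. An agent that merely keeps the set of all models of the evidence has no symmetry to break. Second, it concerns ordinal constraints that can be applied to all worlds and conjoined, so numerical strengths of evidence are not covered. Third, it decides whether a definite operator exists. Selecting among the operators for a given language takes further postulates, such as those of~\cite{meng25}.

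\section{Conclusion}

We classified the ordinal evidence languages that admit deterministic, renaming-invariant revision when states induce total preorders. There are seven maximal languages and, up to reversal, two obstructions. Among strict languages, belief algebras and their mirror images are the only maximal ones.

Two questions remain open. One is to find simple axioms for $\Gamma_{\plu}$ and $\Gamma_{\lmin}$, in the manner of (A1)--(A4). The other is to carry out the classification for agents whose plausibility orderings are only partial.

\end{document}
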